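# A fast hybrid Newton algorithm for smooth pseudomonotone equations, and a barrier for deterministic methods under the Minty condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid Newton-projection methods converge under the Minty condition, which is weaker than pseudomonotonicity. We show that the two hypotheses lead to different complexities for unconstrained equations. For a pseudomonotone mapping with a zero and a Lipschitz second derivative, we give a deterministic hybrid algorithm that reaches residual $\varepsilon$ with $O(\varepsilon^{-2/3}\log^5(1/\varepsilon))$ values and Jacobians, independently of the dimension. The algorithm uses bounds on the smoothness constants and on the initial distance to a zero. For quadratic pseudomonotone mappings it needs $O(\log^5(1/\varepsilon))$ evaluations. Under the Minty condition alone, every deterministic method that uses values and Jacobians needs $\Omega(\varepsilon^{-1})$ evaluations in high dimension, even for quadratic mappings, and this order is sharp. The upper bound rests on a structure theorem: after a small regularization, a smooth pseudomonotone mapping is locally monotone along a family of parallel hyperplanes.

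**MSC:** 65H10; 90C30; 90C60

**Keywords:** nonlinear equations; projection method; Newton method; pseudomonotone mapping; Minty condition; evaluation complexity

## 1 Introduction

Let $U\subset\mathbb R^n$ be open and convex, and let $F:U\to\mathbb R^n$ be differentiable. We study the equation

$$F(x)=0,\tag{1.1}$$

whose solution set $S$ is assumed to be nonempty. Put $p=\langle F(x),y-x\rangle$ and $q=\langle F(y),y-x\rangle$. The mapping $F$ is *monotone* if $q\ge p$ for all $x,y\in U$. It is *pseudomonotone* if $p\ge0$ always implies $q\ge0$, and *quasimonotone* if $p>0$ always implies $q\ge0$; see [1, 2]. A pseudomonotone mapping satisfies the *Minty condition*

$$\langle F(y),y-x^*\rangle\ge0\quad\text{for all }y\in U,\ x^*\in S.\tag{1.2}$$

Solodov and Svaiter [3] solved monotone equations by following a regularized Newton step with a projection onto a separating hyperplane. Wang and Wang [4] treated convex constraints and obtained superlinear convergence under an error bound. Zheng [5] replaced monotonicity by (1.2), while keeping global convergence and, under local assumptions, a superlinear rate. These asymptotic results do not distinguish (1.2) from pseudomonotonicity. They leave open whether a Newton-type method loses anything when one hypothesis is replaced by the other.

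To study this question we count the *evaluations* of the pair $(F,F')$ needed to find a point with $\|F(x)\|\le\varepsilon$. We seek bounds that are independent of $n$; bounds polynomial in $n$ follow from cutting planes [7]. For variational inequalities under the Minty condition, Lin and Jordan [6] obtained the bound $O(\varepsilon^{-1})$ with Jacobians, and $O(\varepsilon^{-2/3})$ when $F''$ is Lipschitz and the full tensor $F''$ is evaluated. We know of no better exponents for pseudomonotone equations.

Much more is known for monotone mappings [8, 9]. In particular, Antonakopoulos and Wright [9], and concurrent work described there, showed that Jacobians suffice to attain the rate of methods that evaluate $F''$, up to logarithms. This extends Nesterov's superfast methods for convex minimization [10]. The arguments of [9, 10] depend on a positive semidefinite Jacobian.

In this paper, we prove that Jacobians can also take the place of $F''$ under pseudomonotonicity, but that they cannot do so for deterministic methods under (1.2). Let $D$ bound the distance from the initial point to a solution.

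1. Suppose that $F$ is pseudomonotone, or quasimonotone with (1.2), and that $F''$ is $M$-Lipschitz. Then $O(1+(MD^3/\varepsilon)^{2/3})$ evaluations suffice, up to a polylogarithmic factor (Theorem 3.1).
2. Under (1.2) alone, every deterministic method needs $\Omega(HD^2/\varepsilon)$ evaluations on some quadratic mapping with $\|F''\|\le H$, in dimension $O(HD^2/\varepsilon)$ (Theorem 4.1). Thus Lipschitz continuity of further derivatives does not improve the exponent $1$.

On quadratic mappings the gap is between a polylogarithmic and a linear dependence on $1/\varepsilon$. We work in exact arithmetic and do not treat the additional convex constraint of [4, 5].

## 2 Preliminaries and algorithms

For a symmetric matrix $A$ we write $A[d]=\langle Ad,d\rangle$ and $|A|=(A^2)^{1/2}$. For a symmetric bilinear map $\beta$ we write $\beta(d)=\beta(d,d)$. Euclidean spaces are finite-dimensional. From now on, the constants in $O(\cdot)$ are absolute.

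Our first lemma is an approximate, dimension-free counterpart of the common-factor structure of spaces of low-rank matrices; compare [11].

**Lemma 2.1** *There is an absolute constant $K\ge1$ with the following property. Let $X\ne\{0\}$ and $Y$ be Euclidean spaces, and let $\beta:X\times X\to Y$ be symmetric and bilinear. Suppose that there is a continuous odd function*

$$s:\{d:\|\beta(d)\|>\|d\|^2\}\to\{-1,1\}.$$

*Then the following statements hold.*

(1) *There are linear maps $a:X\to\mathbb R$ and $b:X\to Y$ with $\|a\|=1$ and $\|\beta(d)-a(d)b(d)\|\le K\|d\|^2$ for all $d$.*

(2) *There is a nonzero linear functional $c$ such that $s(d)c(d)>0$ whenever $\|\beta(d)\|>K\|d\|^2$.*

*Proof* Call $d\neq0$ *good* if $\|\beta(d)\|\le\|d\|^2$. Every two-dimensional subspace contains a good vector, since otherwise $s$ would be continuous and odd on a circle. Hence, for a unit vector $y\in Y$, the form $\langle\beta(\cdot),y\rangle$ has at most one eigenvalue above $1$ and at most one below $-1$. The contribution of these eigenvalues is a difference of two squares. Factoring it gives linear functionals $p,q$ with

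$$|\langle\beta(d),y\rangle-p(d)q(d)|\le\|d\|^2.\tag{2.1}$$

We also use a standard fact on products of polynomials; compare [12]. There is an absolute $\gamma>0$ such that, given at most three homogeneous polynomial maps of degree at most two, there is a unit vector at which the norm of each is at least $\gamma$ times its maximum on the sphere. To see this, discard zero maps and replace each remaining map by a normalized scalar component attaining its maximum. Restrict to the span of the maximizers, which has dimension at most three. The maximum modulus of the product is then a positive continuous function on a compact set of normalized polynomials.

For (1), it suffices to find a hyperplane on which $\|\beta(d)\|=O(\|d\|^2)$. Indeed, if $a$ is its unit normal and $\pi$ is the orthogonal projection onto it, then

$$\beta(d)-\beta(\pi d)=\langle a,d\rangle\,\beta(a,d+\pi d).$$

Let $\alpha=\max_{\|d\|=1}\|\beta(d)\|$ be attained at $e$. We may assume that $\alpha\ge3$ and $\dim X\ge2$. Put $y_0=\beta(e)/\alpha$. Since $e$ is a leading eigenvector of $\langle\beta(\cdot),y_0\rangle$, we have $\langle\beta(e,w),y_0\rangle=0$ for $w\perp e$.

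For each unit vector $w\perp e$, choose a good vector $d_w=w+\tau_we$. From $\alpha\tau_w^2-\alpha\le\langle\beta(d_w),y_0\rangle\le1+\tau_w^2$ we get $\|d_w\|^2\le3$. Put $G=\sup_w\|\beta(d_w,e)\|$. Then $|\tau_w|\le G/\alpha$, and

$$\|\beta(d_w+te)\|\le3+2G|t|+\alpha t^2\quad\text{for all }t\in\mathbb R.\tag{2.2}$$

If $G^2\le64\alpha$, the choice $t=-\tau_w$ shows that $e^\perp$ is the required hyperplane.

Suppose that $G^2>64\alpha$. Choose $w_1$ and a unit vector $y$ with $\langle\beta(d_{w_1},e),y\rangle\ge5G/6$, and take $p,q$ from (2.1). The functional $\omega(d)=p(e)q(d)-q(e)p(d)$ vanishes at $e$, and

$$\omega(d)^2=\big(p(e)q(d)+q(e)p(d)\big)^2-4p(e)q(e)p(d)q(d).$$

By (2.1), $|p(e)q(e)|\le2\alpha$ and $|p(d_w)q(d_w)|\le6$. At $d=d_{w_1}$, the sum in parentheses is at least $2(5G/6-\sqrt3)\ge G$. Thus $\omega(w_1)^2\ge G^2-48\alpha\ge G^2/4$.

If $p(e)\ne0$, define $\pi_pw=w-p(w)e/p(e)$. This maps $e^\perp$ onto $\ker p$ and does not decrease norms. Define $\pi_q$ in the same way. Apply the fact on products to $\omega$, $\beta\circ\pi_p$ and $\beta\circ\pi_q$ on $e^\perp$, omitting any undefined map.

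The resulting unit vector $w$ satisfies $|\omega(d_w)|\ge\gamma G/2$. After exchanging $p$ and $q$ if necessary, we have $|p(e)q(d_w)|\ge\gamma G/4$. Then $\pi_pw=d_w+te$ with

$$|t|=\frac{|p(d_w)q(d_w)|}{|p(e)q(d_w)|}\le\frac{24}{\gamma G}.$$

By (2.2), $\|\beta(\pi_pw)\|=O(1)$. By the choice of $w$, such a bound holds on the whole unit sphere of $e^\perp$. Hence $\ker p$ is the required hyperplane.

For (2), let $K_1$ be the constant obtained in (1), and put

$$V=\{d:\|d\|=1,\ a(d)\|b(d)\|>3(K_1+1)\}.$$

Suppose that $d,d'\in V$ and that the angle between $b(d)$ and $b(d')$ is at most $3\pi/4$. Let $d_t=td+(1-t)d'$ for $0\le t\le1$. Since $\cos(3\pi/8)>1/3$,

$$\|b(d_t)\|\ge\tfrac13\big(t\|b(d)\|+(1-t)\|b(d')\|\big).$$

The Cauchy-Schwarz inequality gives $a(d_t)\|b(d_t)\|>K_1+1$. Hence $\|\beta(d_t)\|>1\ge\|d_t\|^2$ along the segment, and $s(d)=s(d')$.

If $V$ is empty or $s$ is constant on $V$, take $c=a$ or $c=-a$, as appropriate. Otherwise fix $d_\pm\in V$ with $s(d_\pm)=\pm1$, and put $c(d)=\langle b(d),b(d_+)\rangle$. For $d\in V$ with $s(d)=-1$, the preceding paragraph gives $c(d)<0$. If $s(d)=1$, both $b(d)$ and $b(d_+)$ make an angle less than $\pi/4$ with $-b(d_-)$, so $c(d)>0$.

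Finally, a unit vector with $\|\beta(d)\|>4K_1+3$ lies in $V\cup(-V)$. We may therefore take $K=4K_1+3$. □

**Lemma 2.2** *Let $b_1,\dots,b_m$ be vectors of norm at most $B$ in a Euclidean space, and let $\Lambda_1,\dots,\Lambda_m$ be lines through the origin. Suppose that $\operatorname{dist}(b_j,\Lambda_j)\ge1$ for all $j$, and*

$$\operatorname{dist}(b_j,\Lambda_j)\ge8\operatorname{dist}(b_i,\Lambda_j)\quad\text{for all }i<j.$$

*Then $m\le3+3\log_2B$.*

*Proof* Put $r_j=\max_{i\le j}\|b_i\|$ and $A_j=\max_{i,i'\le j}\|b_i\wedge b_{i'}\|$. Here $\|b\wedge b'\|$ is the area of the parallelogram spanned by $b$ and $b'$. Fix $j\ge2$, and write $r=r_{j-1}\ge1$ and $\Delta=\operatorname{dist}(b_j,\Lambda_j)$.

Suppose that $r_j<2r$, so that $\Delta<2r$. All earlier vectors lie within $\Delta/8$ of $\Lambda_j$, which gives $A_{j-1}\le r\Delta/4$. The longest of them has a component of length at least $3r/4$ along $\Lambda_j$. Projecting it onto the plane spanned by $\Lambda_j$ and $b_j$, we obtain

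$$A_j\ge\frac{3r}{4}\Delta-2r\frac\Delta8=\frac{r\Delta}{2}\ge\max\{2A_{j-1},1/2\}.$$

Since $A_j\le B^2$, this case occurs at most $2+2\log_2B$ times. The case $r_j\ge2r_{j-1}$ occurs at most $\log_2B$ times. □

The following assumption is in force until the end of Section 3.

**Assumption 2.1** The set $U$ is the open ball of radius $5D$ about $x^0$. On $U$, the mapping $F$ is quasimonotone and of class $C^2$, with $\|F'\|\le L$ and with $F''$ Lipschitz of modulus $M\ge0$. There is a zero $x^*$ such that $\|x^0-x^*\|\le D$ and $\langle F(y),y-x^*\rangle\ge0$ for all $y\in U$.

The last inequality is automatic if $F$ is pseudomonotone. Quasimonotonicity forbids $t\mapsto\langle F(z+td),d\rangle$ to pass from positive to negative values. This gives the classical condition [2]

$$\langle F(z),d\rangle=0\quad\Longrightarrow\quad\langle F'(z)d,d\rangle\ge0.\tag{2.3}$$

In particular, the symmetric part of $F'(z)$ has at most one negative eigenvalue.

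Given $\varepsilon>0$, we use the following parameters, with $R=D$ when $M=0$:

$$\kappa=2+\frac{LD+MD^3}{\varepsilon},\qquad R=\min\{D,(\varepsilon/M)^{1/3}\},$$

$$\rho_2=\frac R{4K},\qquad\rho_1=\frac{\rho_2}{64},\qquad\rho=\frac{\rho_1}{72},$$

$$\ell=\lceil\log_2(2\kappa)\rceil,\qquad\bar k=\ell\lceil21D^2/\rho^2\rceil,\qquad T=\lceil\log_2(\kappa^3\bar k)\rceil.$$

Note that $T=O(\log\kappa)$.

**Algorithm 2.1** Start from $x^0$ with $k=0$.

Step 1. If $\|F(x^k)\|\le\varepsilon$, stop.

Step 2. Apply Algorithm 2.2 at $x=x^k$ to obtain $h^k$, and put $y^k=x^k+h^k$.

Step 3. If $\|h^k\|<\rho$, put $x^{k+1}=y^k$. Otherwise make the projection step

$$x^{k+1}=x^k-\frac{\langle F(y^k),x^k-y^k\rangle}{\|F(y^k)\|^2}F(y^k).$$

Increase $k$ by one and go to Step 1.

To describe and analyze Algorithm 2.2, fix $x$ with $\|F(x)\|>\varepsilon$ and $\|x-x^*\|\le2D$. The closed ball of radius $R$ about $x$ then lies in $U$. Let $J(h)$ be the symmetric part of $F'(x+h)$, and put

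$$\nu=\|F(x)\|/\rho_1,\qquad\Phi(h)=F(x+h)+5\nu h,\qquad P=J(0)+5\nu I.$$

The choice of parameters gives

$$MR^2\le\nu,\qquad L\le\kappa\nu,\qquad\|P\|,\ \|\Phi'\|\le3\kappa\nu.\tag{2.4}$$

Define

$$\Gamma(h)=\{d:J(h)[d]+4\nu\|d\|^2<0,\ \langle F(x+h),d\rangle>0\},$$

$$\mathcal C(h)=\{c:\langle c,d\rangle\ge0\text{ for all }d\in\Gamma(h)\}.$$

By (2.3), $\mathcal C(h)$ is either $\mathbb R^n$ or a linear image of the second-order cone. It is determined by one evaluation. Since $\Gamma(h)$ is open, a nonzero $c\in\mathcal C(h)$ is strictly positive on $\Gamma(h)$. Together with (2.3), this gives

$$0\ne c\in\mathcal C(h)\quad\Longrightarrow\quad J(h)[w]\ge-4\nu\|w\|^2\quad\text{for all }w\perp c.\tag{2.5}$$

**Algorithm 2.2** Start with $\mathcal C=\mathcal C(0)$.

Step 1 (choice of a hyperplane). If $P\succeq-\nu I$, take any nonzero $c\in\mathcal C$. Otherwise let $u_0$ be the unit eigenvector for the least eigenvalue of $P$ with $\langle F(x),u_0\rangle>0$, and let $c$ solve

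$$\min\{\langle|P|^{-1}c,c\rangle:c\in\mathcal C,\ \langle c,u_0\rangle=1\}.\tag{2.6}$$

Rescale $c$ to unit length. Put $W=c^\perp$ and

$$Z_v=\{vc+w:w\in W,\ \|w\|\le\rho\},\qquad Z=\bigcup_{|v|\le\rho}Z_v.$$

To *test* a vector $h\ne0$, put $u=h/\|h\|$ and check whether

$$|J(\rho_1u)[w]-J(0)[w]|\le2P[w]\quad\text{for all }w\in W.\tag{2.7}$$

The zero vector always passes. As soon as any test fails, replace $\mathcal C$ by $\mathcal C\cap\mathcal C(\rho_2u)\cap\mathcal C(-\rho_2u)$ and restart from Step 1.

Step 2 (Newton steps, performed for each $v$ requested in Step 3). Put $h_0=vc$ and test it. For $j=0,\dots,T-1$, find $h_{j+1}\in Z_v$ with

$$\langle\Phi(h_j)+\Phi'(h_j)(h_{j+1}-h_j),h-h_{j+1}\rangle\ge0\quad\text{for all }h\in Z_v,\tag{2.8}$$

and test $h_{j+1}$ and $h_{j+1}-h_j$. Put $h(v)=h_T$ and $g(v)=\langle\Phi(h(v)),c\rangle$.

Step 3 (bisection). If $g(\rho)\le0$, return $h(\rho)$. If $g(-\rho)\ge0$, return $h(-\rho)$. Otherwise bisect $[v_-,v_+]=[-\rho,\rho]$ a total of $T$ times, keeping $g(v_-)<0\le g(v_+)$, and return $h(v_+)$.

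**Remark 2.1** The projection step comes from [3], and (2.8) is the Josephy-Newton step [13]. Restarting on evidence against a working hypothesis follows the idea of [14]. The subproblems are eigenvalue computations, second-order cone programs, and affine variational inequalities on a ball. The latter are strongly monotone by (3.4) below.

We now show that Step 1 can always be carried out. For the analysis only, define $\beta$ by

$$\langle\beta(d,d'),h\rangle=\tfrac12\big(\langle F''(x)[h,d],d'\rangle+\langle F''(x)[h,d'],d\rangle\big).$$

For $\|h\|\le R$, Taylor's formula gives

$$|J(h)[d]-J(0)[d]-\langle\beta(d),h\rangle|\le\tfrac12M\|h\|^2\|d\|^2\le\nu\|d\|^2.\tag{2.9}$$

**Lemma 2.3** *Let $\Omega=\{d:J(0)[d]+\nu\|d\|^2<R\|\beta(d)\|\}$. There is a continuous odd function $s:\Omega\to\{-1,1\}$ such that $s(d)\langle F(x+h),d\rangle>0$ whenever*

$$\|h\|\le R,\qquad J(0)[d]+\nu\|d\|^2+\langle\beta(d),h\rangle<0.\tag{2.10}$$

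*Proof* For $d\in\Omega$, the vectors $h$ satisfying (2.10) form a nonempty convex set. On this set $J(h)[d]<0$ by (2.9), so $\langle F(x+h),d\rangle\ne0$ by (2.3). Let $s(d)$ be its constant sign. This function is odd. It is locally constant because (2.10) and the sign persist when $h$ is fixed and $d$ is perturbed. □

**Theorem 2.1** *Under Assumption 2.1, for $x$ and $\nu$ as above, there is a nonzero vector $c$ that belongs to $\mathcal C(h)$ for all $\|h\|\le\rho_2$. In particular, $F+4\nu I$ is monotone on the intersection of the ball of radius $\rho_2$ about $x$ with each hyperplane orthogonal to $c$.*

*Proof* We first find $\bar h$ with $\|\bar h\|\le\rho_1$ and $J(\bar h)\succeq-\nu I$. Suppose that none exists. By (2.3), the least eigenvalue of $J(h)$ is then simple for all $\|h\|\le\rho_1$. It has a unique unit eigenvector $d(h)$ with $\langle F(x+h),d(h)\rangle>0$, and $d(h)$ is continuous in $h$. Brouwer's theorem gives a point with $h=\rho_1d(h)$.

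For this direction $d$, the function $\varphi(t)=\langle F(x+td),d\rangle$ satisfies $\varphi(\rho_1)>0$ and $\varphi'(\rho_1)<-\nu$. Expanding about $\rho_1$ and using $\varphi(0)\le\nu\rho_1$, we get

$$\varphi(2\rho_1)\le\varphi(0)+2\rho_1\varphi'(\rho_1)+M\rho_1^3/3<0.$$

This contradicts quasimonotonicity.

By (2.9), the form

$$E[d]=J(0)[d]+\langle\beta(d),\bar h\rangle+3\nu\|d\|^2$$

is at least $\nu\|d\|^2$. If $(R/2)\|\beta(d)\|>E[d]$, then $d\in\Omega$, because $\|\bar h\|\le R/2$. We can therefore apply Lemma 2.1(2) to $(R/2)\beta$, with the norm $E[\cdot]^{1/2}$ on its domain. It gives $c\ne0$ with $s(d)\langle c,d\rangle>0$ whenever $2\rho_2\|\beta(d)\|>E[d]$.

Let $\|h\|\le\rho_2$ and $d\in\Gamma(h)$. By (2.9),

$$J(0)[d]+\langle\beta(d),h\rangle+3\nu\|d\|^2<0.$$

Hence $s(d)=1$ and $E[d]<\langle\beta(d),\bar h-h\rangle\le2\rho_2\|\beta(d)\|$. Thus $\langle c,d\rangle>0$. The last assertion follows from (2.5). □

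The cone $\mathcal C$ always contains this vector. In the second case of Step 1, the matrix $P$ has one eigenvalue below $-\nu$, and its other eigenvalues are at least $5\nu$. Moreover $u_0\in\Gamma(0)$, so every nonzero element of $\mathcal C$ has positive inner product with $u_0$. Hence (2.6) has a unique solution.

**Remark 2.2** Suppose that $M>0$ is fixed and $\|F(x)\|$ is of order $\varepsilon$. Then $\nu$ is of the order of the *square* of the radius. Such a small regularization cannot give monotonicity in all directions, as $F(t)=t^2+\varepsilon$ shows near $t=0$.

## 3 Convergence analysis

The vector in Theorem 2.1 depends on the unavailable tensor $F''(x)$. We first show that few restarts are needed to find a hyperplane that serves in its place. We then bound the error of the inner iteration and prove the main theorem.

Since $c\in\mathcal C(0)$, (2.5) gives $P[w]\ge\nu\|w\|^2$ on every hyperplane $W$ chosen in Step 1. On $W$ we write $\|w\|_P=P[w]^{1/2}$.

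**Lemma 3.1** *Algorithm 2.2 restarts $O(\log^2\kappa)$ times.*

*Proof* Let $W_j$ be the hyperplane at the $j$th failure, and let $u_j$ be the unit vector that failed. By (2.7) and (2.9),

$$\rho_1|\langle\beta(w),u_j\rangle|>P[w]\quad\text{for some }w\in W_j.$$

For $i<j$, the constraints at $\pm\rho_2u_i$, together with (2.5) and (2.9), give

$$\rho_2|\langle\beta(w),u_i\rangle|\le P[w]\quad\text{for all }w\in W_j.$$

We divide the failures into $O(\log\kappa)$ groups. For each group we construct a form $E$ such that

$$E\succeq P,\qquad E\succeq\frac{\nu}{12\kappa}I,\qquad E\le3P\text{ on each }W_j\text{ of the group}.\tag{3.1}$$

If $P\succeq-\nu I$, one group with $E=P+2\nu I$ suffices.

Otherwise $|P|\succeq\nu I$. Use the coordinates $|P|^{1/2}d=tu_0+z$ with $z\perp u_0$, so that $P[d]=\|z\|^2-t^2$. The hyperplane $W_j$ has an equation $t+\langle\xi_j,z\rangle=0$. By (2.6), the $\xi_j$ are the points of least norm in a decreasing sequence of closed convex sets.

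The numbers $\delta_j=1-\|\xi_j\|^2$ are therefore nonincreasing. If $\xi_j\ne0$, take $z=\xi_j/\|\xi_j\|$ and $t=-\|\xi_j\|$ in the inequality $P[d]\ge\nu\|d\|^2$ on $W_j$. This gives $\delta_j\ge\nu/\|P\|\ge1/(3\kappa)$. Group the indices according to the dyadic interval containing $\delta_j$. If $i$ is the first index of a group, put

$$E[d]=P[d]+\frac2{\delta_i}\big(t+\langle\xi_i,z\rangle\big)^2.$$

In our coordinates, $E$ is the identity apart from a block of order two with determinant $1$ and trace in $(0,4/\delta_i]$. Hence $E\succeq(\delta_i/4)|P|$, which gives the second part of (3.1).

For $j$ in the group, put $\eta=\xi_j-\xi_i$. Minimality of $\xi_i$ gives $\langle\eta,\xi_i\rangle\ge0$. Since $\|\eta\|^2+2\langle\eta,\xi_i\rangle=\delta_i-\delta_j$, both $\|\eta\|^2$ and $\langle\eta,\xi_j\rangle$ lie in $[0,\delta_i-\delta_j]$. Also $\delta_i-\delta_j\le\delta_i/2\le\delta_j$.

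On $W_j$ we have $P[d]=(I-\xi_j\xi_j^{\mathsf T})[z]$. The Cauchy-Schwarz inequality for this form yields

$$\big(t+\langle\xi_i,z\rangle\big)^2=\langle\eta,z\rangle^2\le\Big(\|\eta\|^2+\frac{\langle\eta,\xi_j\rangle^2}{\delta_j}\Big)P[d]\le\delta_iP[d].$$

This proves (3.1).

Now fix a group and give $\mathbb R^n$ the norm $E[\cdot]^{1/2}$. Since $E\succeq P$, the inequality $R\|\beta(d)\|>E[d]$ implies $d\in\Omega$. Lemma 2.1(1), applied to $R\beta$ with the original norm on its range, gives linear functionals $a,b_j$ with $\|a\|=1$ and

$$|R\langle\beta(d),u_j\rangle-a(d)b_j(d)|\le KE[d].\tag{3.2}$$

Let $|b|_j$ denote the norm of the restriction of a functional $b$ to $W_j$. It equals the distance, in the dual space, from $b$ to the line annihilating $W_j$. The maximum of $|a(d)b(d)|$ on the unit sphere of $W_j$ lies between $\frac12|a|_j|b|_j$ and $|a|_j|b|_j$.

Recall that $R/\rho_2=4K$ and $R/\rho_1=256K$. The first two inequalities of the proof, with (3.1) and (3.2), give within the group

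$$|a|_j|b_j|_j\ge\tfrac{256}3K-K\ge80K,\qquad|a|_j|b_i|_j\le10K\quad(i<j).$$

Thus $|b_j|_j\ge1$ and $|b_j|_j\ge8|b_i|_j$. Finally, (2.9) gives

$$R|\langle\beta(d),u_j\rangle|\le(2L+\nu)\|d\|^2\le36\kappa^2E[d],$$

where $\|d\|$ is the original norm. Hence $\|b_j\|\le2(36\kappa^2+K)$. By Lemma 2.2, the group has $O(\log\kappa)$ members. □

**Lemma 3.2** *Algorithm 2.2 uses $O(\log^4\kappa)$ evaluations. Its output $h\in Z$ satisfies*

$$F(x+h)+5\nu h+\zeta=e,\qquad\|e\|\le5\nu D/\bar k,$$

*for some vector $\zeta$ in the normal cone to $Z$ at $h$.*

*Proof* Between restarts there are $O(T^2)$ evaluations, so the count follows from Lemma 3.1.

Every vector $h$ that is tested has norm at most $2\rho$. If it passes, (2.7) and (2.9) give $|\langle\beta(w),h\rangle|\le3\|h\|P[w]/\rho_1$ on $W$. By polarization,

$$|\langle\beta(w,w'),h\rangle|\le\tfrac1{12}\|w\|_P\|w'\|_P\quad\text{for all }w,w'\in W.\tag{3.3}$$

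This inequality also holds for convex combinations of vectors that pass. Since $2M\rho^2\le\nu/24$, the first bound in (2.9) shows that, for all such $h$,

$$\langle\Phi'(h)w,w\rangle\ge\tfrac12\|w\|_P^2\quad\text{for all }w\in W.\tag{3.4}$$

In particular, (2.8) has a unique solution whenever it is reached.

Consider the final attempt, in which every test is passed. In Step 2, put

$$s_j=h_{j+1}-h_j,\qquad e_j=\Phi(h_{j+1})-\Phi(h_j)-\Phi'(h_j)s_j.$$

Use $h=h_{j+1}$ in the inequality defining $h_j$, and $h=h_j$ in the one defining $h_{j+1}$. Adding them and applying (3.4) gives

$$\tfrac12\|s_j\|_P^2\le-\langle e_{j-1},s_j\rangle.$$

Write $s=s_{j-1}$ and $s'=s_j$. We have $\|e_{j-1}-\frac12F''(x)[s,s]\|\le M\rho\|s\|^2$. The symmetry of $F''(x)$ gives the identity

$$\langle F''(x)[s,s],s'\rangle=2\langle\beta(s,s'),s\rangle-\langle\beta(s),s'\rangle.$$

Both $s$ and $s'$ passed the test. Hence (3.3) yields

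$$6\|s'\|_P^2\le\|s\|_P\|s'\|_P+\|s\|_P^2,$$

that is, $\|s'\|_P\le\frac12\|s\|_P$. With $\theta=2^{-T}\rho$, it follows from (2.4) that

$$\|s_{T-1}\|\le5\kappa\theta,\qquad\|e_{T-1}\|\le2L\|s_{T-1}\|\le10\kappa^2\nu\theta.\tag{3.5}$$

By (2.8), the $W$-component of $e_{T-1}-\Phi(h(v))$ is normal to $Z$ at $h(v)$. If Step 3 returns without bisection, then $-g(v)c$ is also normal to $Z$ there. In that case the required equation holds with $\|e\|\le\|e_{T-1}\|$.

Otherwise it holds with $\|e\|\le\|e_{T-1}\|+g(v_+)$, and we must bound $g(v_+)$. Put $h_\pm=h(v_\pm)$ and write $h_+-h_-=2\theta c+w$ with $w\in W$. Insert $h_+-w$ and $h_-+w$ into the inequalities (2.8) defining $h_+$ and $h_-$, respectively. By (3.5),

$$\langle\Phi(h_+)-\Phi(h_-),w\rangle\le20\kappa^2\nu\theta\|w\|.$$

Integration along the segment and (3.4) show that the left side is at least $\frac12\nu\|w\|^2-2L\theta\|w\|$. Therefore $\|h_+-h_-\|\le43\kappa^2\theta$, and

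$$0\le g(v_+)\le g(v_+)-g(v_-)\le129\kappa^3\nu\theta.$$

In both cases $\|e\|\le135\kappa^3\nu\theta\le5\nu D/\bar k$, since $27\rho\le D$. □

**Theorem 3.1** *Under Assumption 2.1, Algorithm 2.1 finds a point with $\|F(x^k)\|\le\varepsilon$ after*

$$O\Big(\big(1+(MD^3/\varepsilon)^{2/3}\big)\log^5\kappa\Big)$$

*evaluations of $(F,F')$, all at points of $U$.*

*Proof* Put $\sigma=D/\bar k\le\rho/3$. Consider an iteration with $\|x^k-x^*\|\le2D$. Write $\lambda=5\nu$, and take $h=h^k$, $\zeta$ and $e$ from Lemma 3.2. Thus $\|e\|\le\lambda\sigma$.

Suppose first that $\|h\|\ge\rho$. Since $Z$ contains the ball of radius $\rho$ about the origin, $\langle\zeta,h\rangle\ge\rho\|\zeta\|$. Consequently

$$\langle F(y^k),x^k-y^k\rangle\ge\rho\big(\tfrac23\lambda\|h\|+\|\zeta\|\big),\qquad\|F(y^k)\|\le\tfrac43\lambda\|h\|+\|\zeta\|.$$

The projection step is therefore well defined and has length at least $\rho/2$. It projects $x^k$ onto a half-space containing $x^*$, so

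$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\rho^2/4.\tag{3.6}$$

Suppose next that $\|h\|<\rho$. Then $\zeta=0$ and $F(y^k)=\lambda(x^k+e/\lambda-y^k)$. The inequality $\langle F(y^k),y^k-x^*\rangle\ge0$ implies $\|y^k-x^*\|\le\|x^k+e/\lambda-x^*\|$. Hence

$$\|x^{k+1}-x^*\|\le\|x^k-x^*\|+\sigma,\qquad\|F(x^{k+1})\|\le\tfrac43\lambda\rho\le\tfrac12\|F(x^k)\|.\tag{3.7}$$

By induction, $\|x^k-x^*\|\le D+k\sigma\le2D$ for $k\le\bar k$. This justifies the use of the lemmas, and it gives $\|F(x^k)\|\le2LD$. Each step of the second kind increases the squared distance by at most $4D\sigma$. By (3.6), at most $20D^2/\rho^2$ of the first $\bar k$ steps are projection steps.

If the algorithm did not stop at any $k\le\bar k$, then (3.7) would force a projection step in every block of $\ell$ steps. There would then be at least $21D^2/\rho^2$ projection steps, a contradiction. The total number of evaluations is therefore $O(\bar k\log^4\kappa)$, which is the stated bound. □

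**Remark 3.1** The size of the Jacobian enters only through the logarithm. For quadratic $F$, the bound is $O(\log^5(2+LD/\varepsilon))$. The theorem also covers $F=\nabla f$, where $f$ is quasiconvex on $U$, has a Lipschitz third derivative, and has a minimizer within distance $D$ of $x^0$. In that case only gradients and Hessians are evaluated.

## 4 Convergence rate under the Minty condition alone

In this section we drop quasimonotonicity. A *deterministic method* chooses each point as an arbitrary function of the problem constants and of the values and Jacobians already obtained. Its output is counted as an evaluated point.

We use the resisting-oracle principle of Nemirovski and Yudin [15]. The difficulty is that one evaluation reveals the entire affine part of a quadratic mapping. We therefore use an affine part that treats all unexplored directions alike.

**Theorem 4.1** *Let $H,D>0$, let $N\ge1$ be an integer, and put $n=6N+3$. For every deterministic method there is a quadratic mapping $F:\mathbb R^n\to\mathbb R^n$ with the following properties.*

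(1) *Condition (1.2) holds on $\mathbb R^n$ for every zero, and $\operatorname{dist}(0,S)=D$.*

(2) *$\|F''\|\le H$ and $\|F'(0)\|\le2HD$.*

(3) *At each of the first $N$ points evaluated by the method,*

$$\|F(x)\|>\frac{HD^2}{18(N+1)}.$$

*Proof* By scaling $F$, we may assume that $H=2$. Put $m=3N+2$ and $r=D/\sqrt{N+1}$, and fix a unit vector $e_0\in\mathbb R^m$. Write $x=(z,b)$ with $z\in e_0^\perp$ and $b\in\mathbb R^m$, and put $\hat z=z+re_0$.

Consider an orthogonal decomposition $\mathbb R^m=X_1\oplus\dots\oplus X_{N+1}$, with projections $\Pi_l$. Let $e_0,\dots,e_{N+1}$ be orthonormal, with $e_{l-1}\in X_l$ for $1\le l\le N+1$ and $e_{N+1}\in X_{N+1}$. Put $z_l=\langle e_l,\hat z\rangle$, so that $z_0=r$. Define

$$F(z,b)=\Big(\sum_{l=1}^{N+1}\langle\Pi_l\hat z,\Pi_lb\rangle e_l,\ \ r\hat z+rb-\sum_{l=1}^{N+1}z_l\Pi_l\hat z\Big).\tag{4.1}$$

Direct calculation gives

$$\langle F(x),(-re_l,\Pi_l\hat z)\rangle=(r-z_l)\|\Pi_l\hat z\|^2,\qquad\|\Pi_l\hat z\|\ge|z_{l-1}|.\tag{4.2}$$

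If $F(x)=0$, induction in (4.2) gives $z_l=r$ for all $l$, and then $b=0$. Conversely, every such point is a zero. Thus $\operatorname{dist}(0,S)=r\sqrt{N+1}=D$. For every $x^*\in S$,

$$\langle F(x),x-x^*\rangle=r\|b\|^2\ge0.$$

This proves (1).

The homogeneous quadratic part of (4.1) has squared norm at most $\|z\|^2\|b\|^2+\|z\|^4\le\|x\|^4$. By polarization, $\|F''\|\le2$. The linear part is

$$(z,b)\mapsto r\big(\langle e_0,b\rangle e_1,\ z+b-\langle e_1,z\rangle e_0\big),$$

which has norm at most $3r$. This proves (2).

For (3), we choose the subspaces while the method runs. Before the $t$th evaluation, suppose that $X_1,\dots,X_{t-1}$ and $e_0,\dots,e_{t-1}$ are fixed, with $e_{t-1}$ orthogonal to these subspaces. Let $(z,b)$ be the requested point. Define $X_t$ as the span of $e_{t-1}$ and the components of $\hat z$ and $b$ orthogonal to $X_1\oplus\dots\oplus X_{t-1}$. Choose a unit vector $e_t$ orthogonal to $X_1\oplus\dots\oplus X_t$.

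Each $X_t$ has dimension at most three. After $N$ evaluations, the remaining orthogonal complement therefore has dimension at least two and contains $e_N$. Take it as $X_{N+1}$, and choose $e_{N+1}$ in it orthogonal to $e_N$.

At the $t$th point, $z_l$, $\Pi_l\hat z$ and $\Pi_lb$ all vanish for $l>t$. Each corresponding summand in (4.1) is a product of two vanishing affine factors, so its value and its Jacobian are zero. The $t$th answer thus depends only on the choices made by that time. All the answers agree with the final mapping.

At the $t$th point we also have $z_t=0$. Let $l$ be the first index with $z_l<r/2$, and put $a=\|\Pi_l\hat z\|\ge r/2$. By (4.2),

$$\|F(x)\|\ge\frac r2\cdot\frac{a^2}{\sqrt{r^2+a^2}}\ge\frac{r^2}{4\sqrt5}>\frac{r^2}9.$$

This proves (3). □

The matching upper bound is the residual form of the known rate [6]. We include its short proof.

**Proposition 4.1** *Let $U$ be the open ball of radius $5D$ about $x^0$. Suppose that (1.2) holds, $\operatorname{dist}(x^0,S)\le D$, and $F'$ is $H$-Lipschitz. If $0<\varepsilon\le HD^2$, then $O(HD^2/\varepsilon)$ evaluations suffice to reach residual $\varepsilon$.*

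*Proof* Put $r=\sqrt{\varepsilon/(2H)}$. At an iterate $x$, Brouwer's theorem gives $\|h\|\le r$ and $\mu\ge0$ with

$$F(x)+(F'(x)+\mu I)h=0,\qquad\mu(r-\|h\|)=0.$$

For $y=x+h$ we have $\|F(y)+\mu h\|\le\varepsilon/4$. If $\|F(y)\|>\varepsilon$, then $\|h\|=r$ and $\|F(y)+\mu h\|\le\mu r/3$. As in (3.6), the projection step then decreases the squared distance to each zero by at least $r^2/4$. This can happen at most $8HD^2/\varepsilon$ times. □

**Corollary 4.1** *Let $U$ be as above, let $M\ge0$, and let $0<\varepsilon\le HD^2/100$. Consider, in all dimensions, the $C^2$ mappings on $U$ with $\|F'\|\le7HD$, $\|F''\|\le H$, an $M$-Lipschitz second derivative, and a zero within distance $D$ of $x^0$. The optimal worst-case number of evaluations for deterministic methods is $\Theta(HD^2/\varepsilon)$ on the subclass satisfying (1.2). On the pseudomonotone subclass it is*

$$O\Big(\big(1+(MD^3/\varepsilon)^{2/3}\big)\log^5\big(2+(HD^2+MD^3)/\varepsilon\big)\Big).$$

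*Proof* After a translation, the mappings of Theorem 4.1 belong to the first subclass for every $M\ge0$. Apply Theorem 4.1, Proposition 4.1 and Theorem 3.1. □

**Remark 4.1** For the mapping (4.1), the symmetric part of $F'(0)$ has $3N+1$ negative eigenvalues, whereas quasimonotonicity permits only one. Theorem 4.1 makes no assertion about randomized methods. We also do not know whether the exponent $2/3$ is optimal for pseudomonotone mappings.

## References

1. Karamardian, S: Complementarity problems over cones with monotone and pseudomonotone maps. J. Optim. Theory Appl. **18**, 445-454 (1976)
2. Karamardian, S, Schaible, S, Crouzeix, JP: Characterizations of generalized monotone maps. J. Optim. Theory Appl. **76**, 399-413 (1993)
3. Solodov, MV, Svaiter, BF: A globally convergent inexact Newton method for systems of monotone equations. In: Fukushima, M, Qi, L (eds.) Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 355-369. Kluwer Academic, Dordrecht (1998)
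4. Wang, CW, Wang, YJ: A superlinearly convergent projection method for constrained systems of nonlinear equations. J. Glob. Optim. **44**, 283-296 (2009)
5. Zheng, L: A superlinearly convergent hybrid algorithm for systems of nonlinear equations. J. Inequal. Appl. **2012**, 180 (2012)
6. Lin, T, Jordan, MI: Perseus: a simple and optimal high-order method for variational inequalities. arXiv:2205.03202
7. Anagnostides, I, Farina, G, Sandholm, T, Zhang, BH: A polynomial-time algorithm for variational inequalities under the Minty condition. Preprint (2025)
8. Zhang, X, Chen, L, Pan, L, Liu, C, Yang, J, Zhang, J: Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557 (2026)
9. Antonakopoulos, K, Wright, SJ: Accelerated second-order methods for monotone equations under higher-order smoothness. arXiv:2612.10213 (2026)
10. Nesterov, Y: Superfast second-order methods for unconstrained convex optimization. J. Optim. Theory Appl. **191**, 1-30 (2021)
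11. Eisenbud, D, Harris, J: Vector spaces of matrices of low rank. Adv. Math. **70**, 135-155 (1988)
12. Benítez, C, Sarantopoulos, Y, Tonge, A: Lower bounds for norms of products of polynomials. Math. Proc. Camb. Philos. Soc. **124**, 395-408 (1998)
13. Josephy, NH: Newton's method for generalized equations. Technical Summary Report 1965, Mathematics Research Center, University of Wisconsin, Madison (1979)
14. Carmon, Y, Duchi, JC, Hinder, O, Sidford, A: "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. In: Proceedings of the 34th International Conference on Machine Learning, pp. 654-663 (2017)
15. Nemirovski, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
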